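\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Threshold for the Neumann Series\\ in Model-based Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias corrections for model-based policy evaluation, such as operator shifting, expand the estimated
value function in a Neumann series. We ask exactly how many samples per state make this series
converge for every Markov chain on $N$ states. We find the exact worst-case tail exponent of the
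relevant spectral radius, uniformly in $N$ and in the discount factor $\gamma\ge1/2$. Convergence
has a sharp threshold at $n=\log N/J$ samples per state, where $J$ is an explicit function of
$\gamma$ and $1/J\sim0.7959\ldots/(1-\gamma)$ as $\gamma\to1$. Far above the threshold, the
worst-case spectral radius is $(1+o(1))\gamma\sqrt{\log N/((1-\gamma^2)n)}$. Using the estimated
model as a preconditioner has a different sharp threshold, with the constant $1.2550\ldots$ in place
of $0.7959\ldots$. In all cases the worst chain is a disjoint union of two-state chains.
\end{abstract}

\section{Introduction}

Policy evaluation is a basic step in reinforcement learning (RL). The model-based approach estimates
the transition matrix from samples and solves the Bellman equation of the estimated model. Formulas
for the resulting bias \cite{mannor}, and the operator shifting method for reducing the error
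\cite{etter,tang}, come from expanding this solution in powers of the sampling noise. This paper
asks at what sample size the expansion starts to converge, and which chains are the last to get
there.

Fix a policy in a Markov decision process with $N\ge2$ states and discount factor
$\gamma\in(0,1)$. Let $P$ and $b$ be the transition matrix and the reward vector of the policy. The
value function $v$ solves
\begin{equation}
  Av=b,\qquad A=I-\gamma P.
\end{equation}
Let $\hat P$ be the empirical transition matrix built from $n$ samples per state, and let
$\hat A=I-\gamma\hat P$. The expansion in question is
\begin{equation}\label{eq:neumann}
  \hat A^{-1}=A^{-1}\bigl(I+\hat Y+\hat Y^2+\cdots\bigr),\qquad \hat Y=\gamma(\hat P-P)A^{-1}.
\end{equation}
It converges if and only if the spectral radius satisfies $\rho(\hat Y)<1$.

Tang, Ying and Zhu \cite{tang} derive their shifting factor under this condition. They prove in an
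appendix that it holds with probability at least $1-1/N$ when
\begin{equation}\label{eq:old}
  n\ge\frac{2\gamma^2\kappa}{(1-\gamma)^2}\log(2N^2),
\end{equation}
where $\kappa$ is the largest number of nonzero entries in a row of $P$. They also report that far
fewer samples suffice in their experiments, and that a large $\kappa$ seems to help. The gap arises
because \eqref{eq:old} bounds an operator norm of $\hat Y$. This matrix is non-normal, and its norm
can be much larger than its spectral radius.

Exchanging the roles of $P$ and $\hat P$ gives a second series, which expands the true solution
around the estimated one. Its partial sums are computed by the preconditioned iteration
\begin{equation}\label{eq:osvi}
  v_{k+1}=v_k+\hat A^{-1}(b-Av_k),
\end{equation}
known as operator splitting value iteration \cite{rakhsha}. It converges from every starting point
if and only if $\rho(I-A\hat A^{-1})<1$. We treat the two series together.

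\paragraph{Contributions.}
We determine the worst-case behavior of both spectral radii, including the leading constants. No
reversibility, sparsity or mixing is assumed.
\begin{itemize}
\item We prove a sharp, dimension-free inequality between the spectral radius and the relative
  entropy of two transition matrices. Two-state chains attain equality (Theorem~\ref{thm:entropy}).
\item We prove that $\PP[\rho(\hat Y)\ge t]\le C_\eps Ne^{-(1-\eps)nJ_0(\gamma,t)}$ for every
  chain, with an explicit rate $J_0$ and a matching lower bound (Theorem~\ref{thm:main}). The
  constant $C_\eps$ depends on $\eps$ alone.
\item We deduce sharp thresholds for \eqref{eq:neumann} and \eqref{eq:osvi}, and the exact
  asymptotic size of the worst-case spectral radius (Corollary~\ref{cor:threshold}). The discount
  factor may tend to one with $N$ at any speed.
\end{itemize}

\paragraph{Related work.}
The closest earlier results are \eqref{eq:old} and the guarantees of \cite{rakhsha}. Both are based
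on norms and need the rows of $\hat P$ to be close to those of $P$ as distributions. The error
$\hat A^{-1}b-v$ for one fixed $b$ is understood much better \cite{azar,agarwal,pananjady,li}, and
its minimax order, including the logarithm, is settled in \cite{zurek}. The best of these bounds
become informative when $n$ is of order $\log N/(1-\gamma)$, which suggests the scale of the answer.
They hold up to constant factors and do not locate the complex eigenvalues of $\hat Y$. From this
literature we borrow the total variance inequality \cite{azar} and leave-one-out decoupling
\cite{agarwal,pananjady}.

Sampled preconditioners are also the subject of spectral sparsification \cite{spielman,cohen}. There
the graph is undirected or Eulerian, and the algorithm designs the sampling. In random matrix
theory, the nearest analogue of our result is the sharp threshold for outlier eigenvalues of
Erd\H{o}s--R\'enyi graphs of logarithmic degree \cite{alt,tikhomirov}. Those outliers, like ours,
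come from a few atypical rows. That setting is Hermitian and homogeneous, while here $P$ is
arbitrary.

\paragraph{Contents.}
Section~\ref{sec:main} states the entropy inequality and the tail bounds.
Section~\ref{sec:sample} turns them into sample size requirements and gives examples.
Section~\ref{sec:proofs} contains the proofs, and the appendix treats the rate function.

\section{Neumann Series for Policy Evaluation}\label{sec:main}

\subsection{Problem setup.}
We use the sampling model of \cite{tang}. The rows of transition matrices $P,Q,\hat P$ are written
$p_i^\top,q_i^\top,\hat p_i^\top$.
\begin{itemize}
\item[] \textbf{Assumption 1}: Each $\hat p_i$ is the empirical distribution of $n$ independent
  draws from $p_i$. Different rows are independent.
\end{itemize}
For a transition matrix $Q$, define
\[
  Y_0(Q)=\gamma(Q-P)(I-\gamma P)^{-1},\qquad Y_1(Q)=\gamma(P-Q)(I-\gamma Q)^{-1},
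\]
and put $\hat Y_\sigma=Y_\sigma(\hat P)$ for $\sigma\in\{0,1\}$. Then $\hat Y_0=\hat Y$ governs
\eqref{eq:neumann}, and $\hat Y_1=I-A\hat A^{-1}$ governs \eqref{eq:osvi}. For $z\in\mathbb C$,
\begin{equation}\label{eq:pencil}
  I-\gamma\bigl((1-z)P+zQ\bigr)=\bigl(I-zY_0(Q)\bigr)(I-\gamma P)
  =\bigl(I-(1-z)Y_1(Q)\bigr)(I-\gamma Q).
\end{equation}
Hence, with $\Omega_\sigma(t)=\{z\in\mathbb C:|z-\sigma|\le1/t\}$,
\begin{equation}\label{eq:disc}
  \rho(Y_\sigma(Q))\ge t\iff I-zY_0(Q)\text{ is singular for some }z\in\Omega_\sigma(t).
\end{equation}

\subsection{Entropy bound for the spectral radius.}
Write $\KL$ for relative entropy and $\kl(q\|p)$ for the relative entropy between Bernoulli laws of
means $q$ and $p$. Set
\[
  D(Q\|P)=\sum_{i=1}^N\KL(q_i\|p_i),\qquad c=\frac{1-\gamma}{2\gamma},\qquad \phi(p)=p+t(p+c).
\]
Consider first the case $N=2$. Let both off-diagonal entries of $P$ equal $p$, and let those of $Q$
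have average $q$. The determinant of \eqref{eq:pencil} is $2\gamma(1-\gamma)(c+p+z(q-p))$, so
\begin{equation}\label{eq:two}
  \rho(Y_0(Q))=\frac{|q-p|}{p+c},\qquad \rho(Y_1(Q))=\frac{|q-p|}{q+c}.
\end{equation}
This leads to the rate functions
\begin{equation}\label{eq:J}
  J_0(\gamma,t)=2\min_p\,\kl(\phi(p)\|p),\qquad J_1(\gamma,t)=2\min_p\,\kl(p\|\phi(p)).
\end{equation}
The minima are over $p\ge0$ with $\phi(p)\le1$, and $\min\varnothing=\infty$. Each is a convex
problem in one variable. The next lemma is proved in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
The ratio $j_\sigma(\gamma,t)=J_\sigma(\gamma,t)/((1-\gamma)t^2)$ extends to a continuous function
on $[\frac12,1]\times[0,1]$ with values in $[\frac14,25]$. Moreover,
\[
  j_\sigma(\gamma,0)=\frac{1+\gamma}{\gamma^2},\qquad
  j_0(1,1)=\theta_0=1.2564\ldots,\qquad j_1(1,1)=\theta_1=0.7968\ldots,
\]
where $\theta_0$ and $\theta_1$ are the positive roots of $e^{\theta}=1+2\theta$ and
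$e^{-2\theta}=1-\theta$, respectively.
\end{lemma}

Larger chains can have complex eigenvalues and can spread a perturbation over many rows. The first
theorem shows that neither makes a large spectral radius cheaper.

\begin{theorem}\label{thm:entropy}
Let $\gamma\in(0,1)$, $t>0$ and $\sigma\in\{0,1\}$. For transition matrices $P,Q$ of any size,
\[
  \rho(Y_\sigma(Q))\ge t\quad\Longrightarrow\quad D(Q\|P)\ge J_\sigma(\gamma,t).
\]
When $J_\sigma(\gamma,t)$ is finite, equality is attained by symmetric two-state chains.
\end{theorem}

\begin{remark}
For $\gamma\le1/3$ one has $J_\sigma(\gamma,1)=\infty$. Since $D(\hat P\|P)<\infty$ almost surely,
both series then converge for every $n$. From now on we consider $\gamma\ge1/2$.
\end{remark}

\subsection{Lower and upper bounds for $\rho(\hat Y_\sigma)$.}
The following theorem is the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$, and for each $\eps\in(0,1)$ a constant $C_\eps$, such that
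the following holds under Assumption 1. For all $N\ge2$, $n\ge1$, $\gamma\in[\frac12,1)$,
$t\in(0,1]$ and $\sigma\in\{0,1\}$, with $J=J_\sigma(\gamma,t)$,
\begin{equation}\label{eq:main}
  1-\exp\Bigl(-\frac{c_0Ne^{-nJ}}{\sqrt{1+nJ}}\Bigr)
  \;\le\;\sup_P\,\PP\bigl[\rho(\hat Y_\sigma)\ge t\bigr]
  \;\le\;C_\eps\,N\,e^{-(1-\eps)nJ}.
\end{equation}
The supremum is over all $N\times N$ transition matrices.
\end{theorem}

The main point of the upper bound is the prefactor $C_\eps N$. Theorem~\ref{thm:entropy} and the
method of types give only $(n+1)^{N^2}e^{-nJ}$. In fact $D(\hat P\|P)$ is typically far larger than
$J$ when $n$ is of order $\log N$, so Theorem~\ref{thm:entropy} says nothing directly about
$\hat P$. The proof shows that a large eigenvalue is, with high probability, already visible on one
of $O(N)$ sets of states of bounded size. Only the entropy of the rows in that set matters.

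\section{Sample size requirements}\label{sec:sample}

\subsection{Thresholds.}

\begin{corollary}\label{cor:threshold}
Fix $\eps\in(0,1)$ and $\sigma\in\{0,1\}$. Let $N\to\infty$, and let $n$ and
$\gamma\in[\frac12,1)$ depend on $N$ arbitrarily.
\begin{itemize}
\item[(a)] Put $n_\sigma^*=\log N/J_\sigma(\gamma,1)$. Then
\[
  \sup_P\PP[\rho(\hat Y_\sigma)\ge1]\longrightarrow
  \begin{cases}0&\text{if }n\ge(1+\eps)n_\sigma^*,\\ 1&\text{if }n\le(1-\eps)n_\sigma^*.\end{cases}
\]
\item[(b)] Suppose that $(1-\gamma)n/\log N\to\infty$, and put
\[
  t^*=\gamma\sqrt{\frac{\log N}{(1-\gamma^2)\,n}}.
\]
Then $\sup_P\PP[\rho(\hat Y_\sigma)\ge(1+\eps)t^*]\to0$ and
$\sup_P\PP[\rho(\hat Y_\sigma)\ge(1-\eps)t^*]\to1$.
\end{itemize}
\end{corollary}

By Lemma~\ref{lem:rate}, as $\gamma\to1$,
\[
  n_0^*\sim0.7959\ldots\,\frac{\log N}{1-\gamma},\qquad
  n_1^*\sim1.2550\ldots\,\frac{\log N}{1-\gamma}.
\]
The two worst-case spectral radii agree to first order when they are small. Nevertheless, for long
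horizons the iteration \eqref{eq:osvi} needs about $58\%$ more samples than the expansion
\eqref{eq:neumann}. For $\gamma=0.9$, the value used in \cite{tang}, evaluating \eqref{eq:J} gives
$n_0^*\approx6.75\log N$ and $n_1^*\approx10.6\log N$. Condition \eqref{eq:old} asks for more than
$324\,\kappa\log N$.

\begin{remark}
The constant $C_\eps$ produced by the proof is very large. The thresholds are asymptotic in $N$ and
do not certify convergence for a given small state space.
\end{remark}

\subsection{Examples.}

\paragraph{Unions of two-state chains.}
The lower bound in \eqref{eq:main} comes from $\lfloor N/2\rfloor$ copies of a symmetric two-state
chain, for which $\kappa=2$. Allowing $\kappa$ to be as large as $N$ therefore does not change even
the leading constant of the threshold.

\paragraph{The complete graph.}
Let $P=\mathbf 1\mathbf 1^\top/N$. Then $\hat Y=\gamma(\hat P-P)$. The eigenvalues of $\hat P-P$ are
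those of $\hat P$ with one copy of $1$ replaced by $0$. Thus $\rho(\hat Y)\le\gamma$ already for
$n=1$, although $\|\hat Y\|_\infty\ge2\gamma(1-n/N)$. This agrees with the observation in
\cite{tang} that one sample per state is often enough.

\paragraph{Chains without traps.}
Let
\[
  W=(1-\gamma)A^{-1}.
\]
This is a transition matrix, and $W_{ij}$ is the discounted fraction of time spent at $j$ when
starting from $i$. A chain can need a fixed fraction of the worst-case sample size only if it spends
a fixed fraction of its time at a single state.

\begin{proposition}\label{prop:traps}
For every $\eps\in(0,1)$ there are $\tau,C>0$ such that the following holds for all
$\gamma\in[\frac12,1)$, $t\in(0,1]$ and $\sigma\in\{0,1\}$. If $\max_{i,j}W_{ij}<\tau$ and
$n\ge\eps\log N/((1-\gamma)t^2)$, then $\PP[\rho(\hat Y_\sigma)\ge t]\le C/N$.
\end{proposition}

This applies, for instance, to simple random walks on large circles and tori with $\gamma$ near one.

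\section{Proofs}\label{sec:proofs}

We use the variational inequality
\begin{equation}\label{eq:gibbs}
  \KL(\nu\|\mu)\ge\E_\nu\psi-\log\E_\mu e^{\psi},
\end{equation}
valid for probability measures $\mu,\nu$ and a real function $\psi$ on a finite set.

\subsection{Proof of Theorem \ref{thm:entropy}.}

\begin{proof}
Suppose that $\rho(Y_0(Q))\ge t$. We show that $D(Q\|P)\ge J_0$ and $D(P\|Q)\ge J_1$. The case
$\sigma=1$ then follows by exchanging $P$ and $Q$. The equality cases follow from \eqref{eq:two}.

By \eqref{eq:pencil} and \eqref{eq:disc}, there are $|z|\le1/t$ and a nonzero $x\in\mathbb C^N$ with
$x=\gamma(Px+z(Q-P)x)$. The vector $x$ is not constant, because $\gamma<1$. Scale $x$ so that the
smallest closed disc containing its entries has radius one. Let $\zeta$ be the center of this disc
and let $y=x-\zeta\mathbf 1$. Then
\begin{equation}\label{eq:centered}
  y+(1-\gamma)\zeta\mathbf 1=\gamma\bigl(Py+z(Q-P)y\bigr).
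\end{equation}
The center of a smallest enclosing disc lies in the convex hull of the points on its boundary. So
there is a probability vector $w$, supported on $\{i:|y_i|=1\}$, with $\sum_iw_iy_i=0$. For each $i$
one has $w_i=|\sum_{j\ne i}w_jy_j|\le1-w_i$, and hence $w_i\le1/2$.

On pairs of states, define $\mu(i,j)=w_iP_{ij}$, $\nu(i,j)=w_iQ_{ij}$ and
$\xi(i,j)=\overline{y_i}\,y_j$. Then $|\xi|\le1$, and
\begin{equation}\label{eq:half}
  \KL(\nu\|\mu)\le\tfrac12D(Q\|P),\qquad \KL(\mu\|\nu)\le\tfrac12D(P\|Q).
\end{equation}
Let $m=\E_\mu\xi$ and $m'=\E_\nu\xi$. Multiply row $i$ of \eqref{eq:centered} by
$w_i\overline{y_i}$ and sum over $i$. The term with $\zeta$ cancels, which leaves
$1=\gamma(m+z(m'-m))$. Put
\[
  p=\frac{1-|m|}{2},\qquad q=p+\frac{|m'-m|}{2}.
\]
Then $1\le\gamma(1-2p+2(q-p)/t)$, which is the same as $q\ge\phi(p)$.

Let $\omega=(m'-m)/|m'-m|$ and $X=p+\frac12\operatorname{Re}(\overline\omega(\xi-m))$. Since
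$|\xi-m|\le1+|m|$ and $\E_\mu|\xi-m|^2\le1-|m|^2=4p(1-p)$,
\[
  X\le1,\qquad \E_\mu X=p,\qquad \E_\mu X^2\le p,\qquad \E_\nu X=q.
\]
In particular $q\le1$. We compare $X$ with a Bernoulli variable, following Bennett \cite{bennett}.
Let $f''$ be nonnegative and nondecreasing on $(-\infty,1]$. Taylor's formula gives
$f(u)\le f(0)+f'(0)u+au^2$ for $u\le1$, where $a=f(1)-f(0)-f'(0)\ge0$. Therefore
\[
  \E_\mu f(X)\le(1-p)f(0)+pf(1).
\]
For $\theta\ge0$, apply this to $f(u)=e^{\theta u}$ and to $f(u)=-\log(1-(1-e^{-\theta})u)$. Use
\eqref{eq:gibbs} with $\psi=\theta X$ in the first case. In the second case use it with
$\psi=-f(X)$ and the two measures exchanged. The results are
\[
  \KL(\nu\|\mu)\ge\theta q-\log(1-p+pe^{\theta}),\qquad
  \KL(\mu\|\nu)\ge-\theta p-\log(1-q+qe^{-\theta}).
\]
The suprema over $\theta\ge0$ are $\kl(q\|p)$ and $\kl(p\|q)$. Since $p\le\phi(p)\le q\le1$, these
are at least $\kl(\phi(p)\|p)$ and $\kl(p\|\phi(p))$. The claim follows from \eqref{eq:half}.
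\end{proof}

\subsection{Auxiliary lemmas for Theorem \ref{thm:main}.}
Lemmas~\ref{lem:norm} and \ref{lem:row} introduce a norm in which the estimates do not depend on
$\gamma$. Lemma~\ref{lem:stable} turns Theorem~\ref{thm:entropy} into a resolvent bound in this
norm. Lemma~\ref{lem:local} localizes a large eigenvalue on a bounded set of states.

Throughout, $\gamma\in[\frac12,1)$, $t\in(0,1]$, and
\[
  h=1-\gamma,\qquad L=nht^2,\qquad \Omega=\Omega_\sigma(t),\qquad J=J_\sigma(\gamma,t).
\]
Then $0\in\Omega$, $|z|\le2/t$ on $\Omega$, and $nJ\le25L$. Constants $C$ may depend on the
tolerances $\eps,\delta,K$ below, but never on $N,n,P,\gamma,t$. Absolute values, squares, products
and inequalities of vectors are taken entrywise. For a set of states $B$, let $\Pi_B$ be the
coordinate projection onto $B$, and write $M_B=\Pi_BM\Pi_B$ for a matrix $M$. For $g\in\mathbb C^N$
and $y=Wg$, define
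\[
  \|g\|_*=\bigl\|W|g|\bigr\|_\infty,\qquad
  s_i(g)=\Bigl(\frac1h\sum_jP_{ij}\,|y_j-p_i^\top y|^2\Bigr)^{1/2}.
\]
Each $s_i$ is a seminorm, and $\|\cdot\|_*$ is a norm that is monotone in $|g|$. The induced
operator norm is also written $\|\cdot\|_*$.

\begin{lemma}\label{lem:norm}
(a) $W_{ai}W_{il}\le W_{al}$ for all states $a,i,l$.

(b) If $g\ne0$ is supported on $B$, then the maximum of $W|g|$ is attained in $B$.

(c) $W(s(g)^2)\le8\|g\|_*\,W|g|$. In particular, $\|s(g)\|_*\le3\|g\|_*$.
\end{lemma}

\begin{proof}
(a) Let $T_i$ be the hitting time of $i$. The strong Markov property gives
$W_{al}\ge\E_a[\gamma^{T_i}]W_{il}$ and $\E_a[\gamma^{T_i}]=W_{ai}/W_{ii}\ge W_{ai}$.

(b) The vector $\psi=W|g|$ satisfies $\psi_i=\gamma(P\psi)_i<\|\psi\|_\infty$ for $i\notin B$.

(c) With $y=Wg$ one has $\gamma Py=y-hg$. Hence
\[
  \gamma^2h\,s(g)^2=\gamma^2P|y|^2-|y-hg|^2\le-A|y|^2+2h|y||g|.
\]
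Applying the nonnegative matrix $A^{-1}=W/h$ gives $\gamma^2W(s(g)^2)\le2W(|y||g|)$. Now use
$\|y\|_\infty\le\|g\|_*$ and $\gamma\ge1/2$. The last claim follows from Jensen's inequality.
\end{proof}

Call a triple $(\alpha,\beta,K)$ of positive numbers \emph{valid} if
$\theta-\theta^2e^{2\theta/\beta}/(2\alpha^2)\ge K$ for some $\theta>0$. We need two examples. For
$\eta\le1$, the triple $(\eta,\eta,\eta^2/10)$ is valid with $\theta=\eta^2/8$. For any $\beta$ and
$K$, the choice $\alpha=(K+1)e^{(K+1)/\beta}$ is valid with $\theta=K+1$.

\begin{lemma}\label{lem:row}
Let $(\alpha,\beta,K)$ be valid and let $i$ be a state.

(a) If $\KL(q_i\|p_i)\le Kht^2$, then $|(Y_0(Q)g)_i|\le t(\alpha s_i(g)+\beta\|g\|_*)$ for all $g$.

(b) Let $V\subset\mathbb C^N$ be a fixed subspace of dimension at most $d$. With probability at
least $1-25^de^{-KL}$,
\[
  |(\hat Yg)_i|\le2t\bigl(\alpha s_i(g)+\beta\|g\|_*\bigr)\quad\text{for all }g\in V.
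\]
\end{lemma}

\begin{proof}
Normalize so that $\alpha s_i(g)+\beta\|g\|_*=1$. Put $y=Wg$ and
$X(j)=\operatorname{Re}(y_j-p_i^\top y)$, so that
$\operatorname{Re}(Y_0(Q)g)_i=\gamma\E_{q_i}X/h$. Under $p_i$, the variable $X$ has mean zero and
variance at most $h/\alpha^2$. Also $|X|\le2/\beta$. From $e^u\le1+u+u^2e^{|u|}/2$ and $t\le1$,
\[
  \log\E_{p_i}e^{\theta tX}\le ht^2\,\frac{\theta^2e^{2\theta/\beta}}{2\alpha^2}\le(\theta-K)ht^2.
\]
In case (a), \eqref{eq:gibbs} gives $\E_{q_i}X\le ht$. Multiplying $g$ by a phase proves the claim.

In case (b), Chernoff's bound gives $\PP[\operatorname{Re}(\hat Yg)_i>t]\le e^{-KL}$. The unit
sphere of the norm $\alpha s_i+\beta\|\cdot\|_*$ on $V$ has a $\frac12$-net with at most $5^{2d}$
points. A real linear functional that is at most $t$ on the net is at most $2t$ on the sphere. A
union bound and multiplication by a phase finish the proof.
\end{proof}

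\begin{lemma}\label{lem:stable}
For every $\eps\in(0,1)$ there is $\delta_\eps\in(0,1)$, depending only on $\eps$, such that
$D(Q\|P)\le(1-\eps)J$ implies
\[
  \|(I-zY_0(Q))g\|_*\ge\delta_\eps\|g\|_*\quad\text{for all }z\in\Omega,\ g\in\mathbb C^N.
\]
\end{lemma}

\begin{proof}
We use the classical device of a perturbation determinant. By Lemma~\ref{lem:rate} and uniform
continuity, there is $\lambda\in(\frac12,1)$, depending only on $\eps$, with
$J_\sigma(\gamma,\lambda t)>(1-\eps)J$. By Theorem~\ref{thm:entropy} and \eqref{eq:disc}, the matrix
$I-zY_0(Q)$ is invertible on the larger disc $\Omega'=\Omega_\sigma(\lambda t)$. On this disc
$|z|\le3/t$.

Split $Y_0(Q)=Y'+Y''$ by rows, where $Y''$ keeps the rows with $\KL(q_i\|p_i)\le\eta^2ht^2/10$ and
$\eta=1/24$. Lemmas~\ref{lem:row}(a) and \ref{lem:norm}(c) give $\|Y''\|_*\le4\eta t=t/6$. Since
$D(Q\|P)\le25ht^2$, the matrix $Y'$ has at most $C$ nonzero rows, and the same lemmas with $K=25$
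give $\|Y'\|_*\le Ct$. Thus on $\Omega'$ one has $\|zY''\|_*\le1/2$ and
\[
  I-zY_0(Q)=(I-zY'')(I-F(z)),\qquad F(z)=z(I-zY'')^{-1}Y'.
\]
The rank and the norm of $F(z)$ are at most $C$.

The function $\Delta(z)=\det(I-F(z))$ is holomorphic and has no zero on $\Omega'$. It satisfies
$\Delta(0)=1$ and $|\Delta|\le C_1$ for an absolute constant $C_1$. The disc $\Omega$ contains $0$
and is concentric with $\Omega'$, with ratio of radii $\lambda$. Harnack's inequality for the
nonnegative harmonic function $\log(C_1/|\Delta|)$ therefore gives $|\Delta|\ge1/C$ on $\Omega$.

Fix $z\in\Omega$. Let $\chi(u)$ be $u$ times the characteristic polynomial of $F=F(z)$ restricted to
its range. Then $\chi(F)=0$ and $\chi(1)=\Delta(z)$. The polynomial
$\psi(u)=(\chi(1)-\chi(u))/(1-u)$ has bounded degree and bounded coefficients, and
$(I-F)^{-1}=\psi(F)/\Delta(z)$. So $\|(I-F)^{-1}\|_*\le C$, which proves the lemma.
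\end{proof}

\begin{lemma}\label{lem:local}
Let $K\ge1$ and $\delta\in(0,1)$. There are $C$, $k$ and $\tau_1>\dots>\tau_k>0$, depending only on
$K$ and $\delta$, with the following property. Let $\mathcal B$ be the family of the sets
\[
  B(a,r)=\{l:W_{al}\ge\tau_r\},\qquad 1\le a\le N,\quad 1\le r\le k.
\]
Outside an event of probability at most $CN^5e^{-KL}$, the inequality $\rho(\hat Y_\sigma)\ge t$
implies that there are $B\in\mathcal B$, $z\in\Omega$ and $g'\ne0$ supported on $B$ with
\[
  \|(I-z\hat Y_B)g'\|_*\le\delta\|g'\|_*.
\]
\end{lemma}

\begin{proof}
Put $\beta=\delta/16$ and choose $\alpha\ge1$ so that $(\alpha,\beta,K)$ is valid. Then choose
$\eta>0$ with
\begin{equation}\label{eq:eta}
  33\alpha\eta\le\tfrac12,\qquad \eta+4\alpha\sqrt{264\,\alpha\eta}\le\delta/4.
\end{equation}
Let $k=\lceil10K/\eta^2\rceil$ and $\tau_r=(\eta^2/k)^r$ for $1\le r\le k+1$.

\emph{Step 1: decoupling.}
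The matrix $\hat Y$ takes finitely many values. So for all but finitely many $z$, the matrix
$I-z\hat Y$ is invertible for every outcome. Fix a set $\mathcal Z\subset\Omega$ of at most $CN^2$
such points, with every point of $\Omega$ within distance $\eta/(8\alpha Nt)$ of $\mathcal Z$.

For $z\in\mathcal Z$ and a state $j$, let $g$ be the positive multiple of $(I-z\hat Y)^{-1}e_j$ with
$\|g\|_*=1$. For any set of states $E$, this vector lies in
\[
  V_E=\bigl\{u\in\mathbb C^N:((I-z\hat Y)u)_l=0\text{ for all }l\notin E\cup\{j\}\bigr\}.
\]
This subspace has dimension at most $|E|+1$. Row $l$ of $\hat Y$ depends only on $\hat p_l$, so
$V_E$ is independent of the rows in $E$.

Apply Lemma~\ref{lem:row}(b) to row $i$, conditionally on the other rows, with the subspaces
$V_{\{i\}}$ and $(I-\Pi_B)V_{\{i\}}$. Take a union bound over $z,j,i$ and $B$. Outside probability
$CN^5e^{-KL}$, for all $z,j,i$,
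\begin{equation}\label{eq:allrows}
  |(\hat Yu)_i|\le2t(\alpha s_i(u)+\beta)\quad
  \text{for }u=g\text{ and for }u=(I-\Pi_B)g,\ B\in\mathcal B.
\end{equation}

\emph{Step 2: the atypical rows.}
For given $z$ and $j$, let
\[
  U=\{l:|(\hat Yg)_l|>2t\eta\,(s_l(g)+1)\}.
\]
Let $E$ be a set of $k$ states, and condition on the rows outside $E$. If $E\subset U$, then each of
the $k$ independent rows in $E$ violates the bound of Lemma~\ref{lem:row}(b) on $V_E$ for the triple
$(\eta,\eta,\eta^2/10)$. Hence
\[
  \PP[E\subset U]\le\bigl(25^{k+1}e^{-\eta^2L/10}\bigr)^k\le Ce^{-KL}.
\]
For a state $a$, let $\Sigma_a$ be the sum of $W_{al_1}\cdots W_{al_k}$ over ordered $k$-tuples of
distinct elements of $U$. The rows of $W$ sum to one, so $\E\Sigma_a\le Ce^{-KL}$. By Markov's
inequality, outside probability $CN^4e^{-KL}$ one has $\Sigma_a\le\tau_{k+1}^k$ for all $z,j,a$.
From now on we assume this and \eqref{eq:allrows}.

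Give state $l$ the weight $W_{al}$. Remove the $k-1$ heaviest elements of $U$, or all of them if
there are fewer, and let $\zeta$ be the weight that remains. Summing over $l_k,\dots,l_1$ in turn
gives $\Sigma_a\ge\zeta^k$, so $\zeta\le\tau_{k+1}$. One of the $k$ intervals $[\tau_{r+1},\tau_r)$
contains none of the removed weights. For this $r$ and $B=B(a,r)$,
\[
  \sum_{l\in U\setminus B}W_{al}\le(k-1)\tau_{r+1}+\tau_{k+1}\le\eta^2\tau_r.
\]
By Lemma~\ref{lem:norm}(a), $W_{il}\le W_{al}/\tau_r$ for $i\in B$. Therefore
\begin{equation}\label{eq:gap}
  \sum_{l\in U\setminus B}W_{il}\le\eta^2\quad\text{for all }i\in B\cup\{a\}.
\end{equation}

\emph{Step 3: an approximate null vector.}
Suppose that $\rho(\hat Y_\sigma)\ge t$. By \eqref{eq:disc}, $I-z_0\hat Y$ is singular for some
$z_0\in\Omega$. Let $z\in\mathcal Z$ be nearest to $z_0$. The matrix $M=\hat Y(I-z\hat Y)^{-1}$ has
the eigenvalue $1/(z_0-z)$. Since the norm is monotone,
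\[
  \frac{8\alpha Nt}{\eta}\le\|M\|_*\le\sum_j\frac{\|Me_j\|_*}{\|e_j\|_*}.
\]
Choose $j$ whose term is at least $8\alpha t/\eta$. Let $g$ be the vector attached to $z$ and $j$,
and let $f=(I-z\hat Y)g$, which is a multiple of $e_j$. By \eqref{eq:allrows} and
Lemma~\ref{lem:norm}(c), $\|Mf\|_*=\|\hat Yg\|_*\le8\alpha t$. Hence $\|f\|_*\le\eta$.

\emph{Step 4: truncation.}
Choose $a$ with $(W|g|)_a=1$, and let $B$ be the set from Step 2. Put $g'=\Pi_Bg$ and $g''=g-g'$.
From $g=f+z\hat Yg$ and $|z|\le2/t$,
\[
  |g_l|\le|f_l|+4\bigl(\eta+\alpha\mathbf 1_{\{l\in U\}}\bigr)(s_l(g)+1).
\]
Lemma~\ref{lem:norm}(c) gives $\sum_lW_{il}(s_l(g)+1)^2\le16$ for every $i$. By the Cauchy--Schwarz
inequality and \eqref{eq:gap},
\begin{equation}\label{eq:tail}
  (W|g''|)_i\le\eta+16\eta+16\alpha\eta\le33\alpha\eta\quad\text{for }i\in B\cup\{a\}.
\end{equation}
Taking $i=a$ shows that $\|g'\|_*\ge1/2$. For $i\in B$, \eqref{eq:tail} and Lemma~\ref{lem:norm}(c)
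give $(Ws(g''))_i\le\sqrt{264\,\alpha\eta}$. Finally,
\[
  (I-z\hat Y_B)g'=\Pi_B(f+z\hat Yg'').
\]
By Lemma~\ref{lem:norm}(b), the norm of this vector is determined by the rows of $W$ in $B$. So
\eqref{eq:allrows} with $u=g''$, followed by \eqref{eq:eta}, gives
\[
  \|(I-z\hat Y_B)g'\|_*\le\eta+4\alpha\sqrt{264\,\alpha\eta}+4\beta
  \le\delta/2\le\delta\|g'\|_*.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}

\begin{proof}[Proof of the upper bound]
We use Csisz\'ar's inequality \cite{csiszar}. It states that the empirical measure of $n$
independent draws from a law $\mu$ on a finite set lies in a closed convex set $\mathcal C$ with
probability at most $\exp(-n\min_{\nu\in\mathcal C}\KL(\nu\|\mu))$. Take
$\mu=p_1\otimes\dots\otimes p_N$. Relative entropy with respect to a product measure is at least the
sum of the relative entropies of the marginals. So, for every closed convex set $\mathcal C$ of
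transition matrices,
\begin{equation}\label{eq:csiszar}
  \PP[\hat P\in\mathcal C]\le\exp\Bigl(-n\min_{Q\in\mathcal C}D(Q\|P)\Bigr).
\end{equation}

We may assume that $N\le e^{nJ}$, since the bound is trivial otherwise. Then $N\le e^{25L}$. Apply
Lemma~\ref{lem:local} with $K=125$ and $\delta=\delta_\eps/3$. Its exceptional event has probability
at most $CNe^{-25L}\le CNe^{-nJ}$. The family $\mathcal B$ is deterministic. It has at most $kN$
members, each of size at most $1/\tau_k$. It therefore suffices to show, for each nonempty
$B\in\mathcal B$, that outside probability $Ce^{-(1-\eps)nJ}$,
\begin{equation}\label{eq:block}
  \|(I-z\hat Y_B)g\|_*\ge\tfrac12\delta_\eps\|g\|_*
  \quad\text{for all }z\in\Omega\text{ and all }g\text{ supported on }B.
\end{equation}

Apply Lemma~\ref{lem:row}(b) with $K=25$ to the rows in $B$ and the space of vectors supported on
$B$. Together with Lemma~\ref{lem:norm}(c), it gives $\|\hat Y_B\|_*\le C_2t$ outside probability
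$Ce^{-25L}$, for an absolute constant $C_2$. The real matrices supported on $B\times B$ form a
normed space of bounded dimension. Its ball of radius $C_2t$ can thus be covered by at most $C$
closed balls $\mathcal O$ of radius $\delta_\eps t/8$. Since $Y_0$ is affine, each set
\[
  \mathcal C_{\mathcal O}=\{Q:Y_0(Q)_B\in\mathcal O\}
\]
is closed and convex. Consider those sets on which the minimum of $D(\cdot\|P)$ exceeds
$(1-\eps)J$. By \eqref{eq:csiszar}, $\hat P$ lies in one of them with probability at most
$Ce^{-(1-\eps)nJ}$.

Outside these events, there is a transition matrix $Q$ with
\[
  D(Q\|P)\le(1-\eps)J,\qquad \|\hat Y_B-Y_0(Q)_B\|_*\le\delta_\eps t/4.
\]
Both inequalities remain true when the rows of $Q$ outside $B$ are replaced by those of $P$. After
this replacement, $Y_0(Q)g=Y_0(Q)_B\,g$ for $g$ supported on $B$. Lemma~\ref{lem:stable} and
$|z|\le2/t$ now give \eqref{eq:block}.
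\end{proof}

\begin{proof}[Proof of the lower bound]
We use the inequality of Zubkov and Serov \cite{zubkov}. Let $X\sim\mathrm{Bin}(m,p)$ with
$0<p<1$, let $x\in\{0,\frac1m,\dots,1\}$, and let $\Phi$ be the standard normal distribution
function. If $x\le p$, then
\begin{equation}\label{eq:zs}
  \PP[X\le mx]\ge\Phi\bigl(-\sqrt{2m\,\kl(x\|p)}\bigr).
\end{equation}
By symmetry, the same bound holds for $\PP[X\ge mx]$ if $x\ge p$.

Let $m=2n$. Define $p(x)=\phi^{-1}(x)$ if $\sigma=0$, and $p(x)=\phi(x)$ if $\sigma=1$. On the
interval where $x$ and $p(x)$ both lie in $[0,1]$, the function $G(x)=\kl(x\|p(x))$ is convex and
has minimum $J/2$. We first find a multiple of $1/m$ that nearly attains it.

Since $c\le1/2$ and $t\le1$, one has $G\le2$ on an interval of length $1/8$. For $\sigma=0$ take
$[\frac78,1]$, where $\frac3{16}\le p(x)\le x$. For $\sigma=1$ take $[0,\frac18]$, where
$x\le p(x)\le\frac34$. If $m\ge8$, shrink this interval toward a minimizer of $G$ by the factor
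$8/m$. The result contains a multiple $x$ of $1/m$, and convexity gives
\[
  mG(x)\le nJ+16.
\]
If $m<8$, the same bound holds at $x=1$ for $\sigma=0$, and at $x=0$ for $\sigma=1$. Note that
$0<p(x)<1$, because $G(x)$ is finite and $p(x)\ne x$.

Take the symmetric two-state chain with off-diagonal entry $p(x)$. The average $\hat q$ of the two
empirical off-diagonal entries satisfies $m\hat q\sim\mathrm{Bin}(m,p(x))$. By \eqref{eq:two},
$\rho(\hat Y_\sigma)\ge t$ when $\hat q\ge x$ for $\sigma=0$, and when $\hat q\le x$ for
$\sigma=1$. By \eqref{eq:zs}, this event has probability at least
\[
  \Phi\bigl(-\sqrt{2nJ+32}\bigr)\ge\frac{3c_0\,e^{-nJ}}{\sqrt{1+nJ}}
\]
for an absolute constant $c_0>0$. Let $P$ consist of $\lfloor N/2\rfloor\ge N/3$ disjoint copies of
this chain, with one absorbing state if $N$ is odd. Then $\hat Y_\sigma$ is block diagonal with
independent blocks, and the lower bound follows.
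\end{proof}

\subsection{Proof of Corollary \ref{cor:threshold} and Proposition \ref{prop:traps}.}

\begin{proof}
By Theorem~\ref{thm:main}, $\sup_P\PP[\rho(\hat Y_\sigma)\ge t]$ tends to $0$ if
$\liminf nJ/\log N>1$. It tends to $1$ if $\limsup nJ/\log N<1$. Taking $t=1$ proves part (a) of the
corollary. In part (b) one has $t^*\to0$, so Lemma~\ref{lem:rate} gives
$nJ_\sigma(\gamma,(1\pm\eps)t^*)/\log N\to(1\pm\eps)^2$.

For the proposition, apply Lemma~\ref{lem:local} with $K=6/\eps$ and $\delta=1/2$, and take
$\tau=\tau_k$. Every set in $\mathcal B$ is then empty, so no vector $g'$ exists. Hence
$\PP[\rho(\hat Y_\sigma)\ge t]\le CN^5e^{-KL}\le C/N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agarwal} A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a
generative model is minimax optimal. In \emph{COLT}, 2020.

\bibitem{alt} J. Alt, R. Ducatez, and A. Knowles. Extremal eigenvalues of critical
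Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.}, 49, 2021.

\bibitem{azar} M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity
of reinforcement learning with a generative model. \emph{Mach. Learn.}, 91, 2013.

\bibitem{bennett} G. Bennett. Probability inequalities for the sum of independent random variables.
\emph{J. Amer. Statist. Assoc.}, 57, 1962.

\bibitem{cohen} M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu.
Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In
\emph{STOC}, 2017.

\bibitem{csiszar} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit
theorem. \emph{Ann. Probab.}, 12, 1984.

\bibitem{etter} P. A. Etter and L. Ying. Operator shifting for general noisy matrix systems.
arXiv:2104.11294, 2021.

\bibitem{li} G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in
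model-based reinforcement learning with a generative model. In \emph{NeurIPS}, 2020.

\bibitem{mannor} S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis. Bias and variance
approximation in value function estimates. \emph{Management Sci.}, 53, 2007.

\bibitem{pananjady} A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for
policy evaluation in tabular reinforcement learning. arXiv:1909.08749, 2019.

\bibitem{rakhsha} A. Rakhsha, A. Wang, M. Ghavamzadeh, and A.-m. Farahmand. Operator splitting value
iteration. In \emph{NeurIPS}, 2022.

\bibitem{spielman} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances.
\emph{SIAM J. Comput.}, 40, 2011.

\bibitem{tang} X. Tang, L. Ying, and Y. Zhu. Operator shifting for model-based policy evaluation.
arXiv:2110.12658, 2021.

\bibitem{tikhomirov} K. Tikhomirov and P. Youssef. Outliers in spectrum of sparse Wigner matrices.
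\emph{Random Structures Algorithms}, 58, 2021.

\bibitem{zubkov} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the
distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57, 2013.

\bibitem{zurek} M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity
of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix
\section{Properties of the Rate Function.}\label{app:rate}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
Let $V(x)=x(1-x)$. For $0\le p<p+d\le1$,
\[
  \kl(p+d\|p)=d^2\int_0^1\frac{(1-w)\,dw}{V(p+wd)},\qquad
  \kl(p\|p+d)=d^2\int_0^1\frac{w\,dw}{V(p+wd)}.
\]
Substitute $p=cu$ and $d=tc(1+u)$. This gives $j_\sigma=\gamma^{-1}\min_u\Psi_\sigma$, where
\[
  \Psi_\sigma(u,c,t)=(1+u)^2\int_0^1\frac{|1-\sigma-w|}{\xi(1-c\xi)}\,dw,\qquad \xi=u+wt(1+u).
\]
The minimum is over $u\ge0$ with $c(u+t(1+u))\le1$. This formula makes sense for all
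$(c,t)\in[0,\frac12]\times[0,1]$, and it defines the extension.

Since $\xi\le2(1+u)$, one has $\Psi_\sigma\ge(1+u)/4$. The point $u=1/4$ is always strictly
feasible. There $\xi\in[\frac14,\frac32]$, so $\Psi_\sigma\le25/2$. Hence
$\frac14\le j_\sigma\le25$, and the minimum may be restricted to $u\le49$.

By Fatou's lemma, $\Psi_\sigma$ is lower semicontinuous on the resulting compact set. So $j_\sigma$
is lower semicontinuous. Next, $\Psi_\sigma$ is convex in $u$, because
\[
  \frac{(1+u)^2}{\xi(1-c\xi)}=\frac{(1+u)^2}{\xi}+\frac{c(1+u)^2}{1-c\xi}
\]
and $\xi$ is affine in $u$. Its minimum therefore equals its infimum over strictly feasible $u>0$.
At such points $\Psi_\sigma$ is jointly continuous, so $j_\sigma$ is also upper semicontinuous.

At $t=0$ one has $\Psi_\sigma=(1+u)^2/(2u(1-cu))$. Write $1+u=(1+c)u+(1-cu)$ and apply the
inequality of arithmetic and geometric means. The minimum is $2(1+c)=(1+\gamma)/\gamma$, attained at
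$u=1/(1+2c)$.

At $c=0$ and $t=1$, with $R=(2u+1)/u$,
\[
  \Psi_0=(2u+1)\log R-(u+1),\qquad \Psi_1=u+1-u\log R.
\]
The first is stationary when $R=1+2\log R$, where its value is $\log R=\theta_0$. The second is
stationary when $\log R=2(1-1/R)$, where its value is $\frac12\log R=\theta_1$.
\end{proof}

\end{document}
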